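# Polyhedral Approximation of Optimal Dubins Paths on a Sphere: The Rate $n^{-3/4}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how accurately the shortest path problem for a Dubins vehicle on the unit sphere can be reproduced on a convex polyhedron with $n$ vertices, when configurations are matched by central projection. An inscribed polyhedron can match the sphere, and its unconstrained distances, to within $O(1/n)$. We prove that this accuracy is impossible under a curvature constraint. For every fixed turning radius $0<r<1$, the distance of the polyhedron from the sphere plus the largest error in optimal length is at least $cn^{-3/4}$. This holds even if the goal, relative to the start, is confined to an arbitrarily small fixed open set. We also construct inscribed polyhedra with error $O(n^{-3/4})$, provided the goal is to be met within a tolerance of that order and stays away from the null set on which the spherical optimal length is not smooth. The latitude–longitude polyhedron has error at least $cn^{-1/2}$.

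## 1 Introduction

Two uses of polyhedra motivate this article. In computation, a curved surface is usually stored as a mesh, and paths are planned on its flat facets. In theory, a polyhedron links the spherical motion planning problem to the planar problem of Dubins [1]. Darbha et al. [2] use this link as a heuristic. They picture the sphere as a polyhedron with many facets to explain why optimal paths should consist of tight turns ($C$) and great circular arcs ($G$). They then show, by the minimum principle, that three arcs suffice when the turning radius satisfies $r\le\frac12$. We determine how accurate the polyhedral picture can be made.

Much is known on the sphere itself. Monroy-Pérez [3] treated $r=1/\sqrt2$. Kumar et al. [4] supplied the abnormal case of [2] and extended its list of candidates to $r\le\sqrt3/2$, and Boscain and Chitour [5] showed that the number of arcs is bounded for each $r<1$. On polyhedra, Hildebrandt, Polthier and Wardetzky [6] proved convergence of unconstrained shortest paths. Curvature constrained paths have been approximated by planar polygons [7] and by paths in neighborhood graphs [8]. We know of no earlier upper or lower bound on the convergence rate of Dubins lengths on polyhedra.

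Our contribution is to show that the best rate is $n^{-3/4}$, with no logarithmic factor. A vehicle on a polyhedron gains or loses heading according to the side on which it passes each vertex. We prove that the resulting error in optimal length is equivalent, up to the distance from the sphere, to a discrepancy of the vertex curvatures along arcs of radius $r$.

The exponent is that of Beck's theorem on spherical caps [9], and our lower bound for the discrepancy uses the Fourier method of Beck and Montgomery [9, 10]. Beck's caps have varying radii, while the single-radius versions of his bound in [11, 12] require special radii. Here the vehicle dictates the radius, and we cover all radii by using intersections of two caps. The upper bound adapts Matoušek's partial coloring and halving arguments [13, 14] to curvatures that depend nonlinearly on the vertices.

Section 2 sets up the two problems, and Section 3 proves the matching bounds. Section 4 treats the latitude–longitude polyhedron and concludes. A combinatorial lemma is proved in the Appendix.

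## 2 Mathematical Formulation

### 2.1 Model

Let $S$ be the unit sphere and $\sigma$ its area measure. Fix $U>0$ and put $r=(1+U^2)^{-1/2}$. A configuration on $S$ is a frame $R=(X,T,N)\in SO(3)$, consisting of position, heading and left normal. Distances between frames are measured in the operator norm. As in [2], an admissible path on $S$ satisfies
$$R'=R(\Omega_0+u\Omega_1),\quad |u|\le U,\qquad \Omega_0=e_2e_1^T-e_1e_2^T,\quad \Omega_1=e_3e_2^T-e_2e_3^T .$$
The control $u=U$ traces a *turning circle*, of radius $r$. On its left lies a *turning cap*, of angular radius $\theta_0=\arcsin r$. A *turning arc* is an arc of such a circle, with this orientation.

A *polyhedron* $P$ is the boundary of a convex polytope containing the origin in its interior. Write $\hat p=p/|p|$ and
$$\varepsilon=\varepsilon(P)=\max_{p\in P}\big||p|-1\big| .$$
A configuration $q$ on $P$ is a point other than a vertex, together with a unit direction. A path on $P$ is *admissible* if it has unit speed, avoids the vertices, and unfolds to a $C^1$ concatenation of finitely many arcs of constant curvature $u\in[-U,U]$.

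The vertices have countably many unfolded images. Hence, from any configuration, all but countably many constant controls avoid the vertices over a length $1/U$.

Assign each edge to one of its two facets. If $q$ lies at $p$, in a facet with outer unit normal $\nu$, represent its direction by a unit vector $\mathbf t\perp\nu$. Its frame $R(q)$ has $X=\hat p$ and
$$T=\mathbf t-\frac{\mathbf t\cdot X}{1+\nu\cdot X}\,(\nu+X). \tag{1}$$
Thus $T$ is the parallel transport of $\mathbf t$ along the short geodesic from $\nu$ to $X$. Every frame whose position is not a projected vertex equals $R(q)$ for exactly one $q$.

### 2.2 Shortest path problem formulation

Let $d(a,b)=d(I,a^{-1}b)$ be the optimal length on $S$ from frame $a$ to frame $b$. Optimal paths exist and consist of a bounded number of arcs with $u\in\{0,\pm U\}$, each shorter than $2\pi$. See [2, 4] for $r\le\frac12$, and [5, Propositions 1, 3, 4 and 8] for all $r$.

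Consequently $d(I,\cdot)$ is bounded and subanalytic, so it is $C^2$ on an open set of full measure [15]. We call an open set $\mathcal O\subset SO(3)$ *regular* if its closure lies in that set.

For a tolerance $\tau\ge0$, let $d_P^\tau(q,q')$ be the infimum of the lengths of admissible paths on $P$ that start at $q$ and end with a frame within $\tau$ of $R(q')$. The case $\tau=0$ is exact arrival. The error of $P$ on a set $\mathcal O$ of relative goals is
$$E_\tau(P,\mathcal O)=\sup\Big\{\big|d_P^\tau(q,q')-d(R(q),R(q'))\big| : R(q)^{-1}R(q')\in\mathcal O\Big\}.$$

Positive constants $c,C$ depend only on $r$, and on $\mathcal O$ where it appears.

## 3 Main Results

**Theorem 3.1.** *Fix $0<r<1$.*

1. *For every nonempty open $\mathcal O\subset SO(3)$, every polyhedron $P$ with at most $n$ vertices, and every $\tau\ge0$,*
$$\varepsilon(P)+E_\tau(P,\mathcal O)\ge c\,n^{-3/4}.$$
2. *For all large $n$ there are a polyhedron $P_n$ inscribed in $S$, with at most $n$ vertices, and a tolerance $\tau_n=O(n^{-3/4})$ such that $\varepsilon(P_n)=O(1/n)$ and, for every regular $\mathcal O$,*
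$$E_{\tau_n}(P_n,\mathcal O)=O(n^{-3/4}).$$

By Euler's formula, the same holds with $n$ counting facets. Part 1 is trivial when $\varepsilon$ exceeds a constant, so we assume throughout that $\varepsilon$ is small.

If $\nu$ is the outer unit normal of any supporting plane at $p\in P$, then $p\cdot\nu\ge1-\varepsilon$. Hence
$$|\hat p-\nu|\le C\sqrt\varepsilon . \tag{2}$$
For almost every $y\in S$, a unique vertex maximizes $p\cdot y$; let $v(y)\in S$ be its projection. The image $\mu$ of $\sigma$ under $v$ is the curvature measure of $P$. It has mass $4\pi$ and one atom for each vertex.

Let $\gamma$ be an oriented, piecewise analytic curve on $S$ that misses the projected vertices. Let $\operatorname{cr}_\gamma(y)$ be the signed number of times the short geodesic from $y$ to $v(y)$ crosses $\gamma$, counted positively from right to left. Define the *flux*
$$\Phi(\gamma)=\int_S \operatorname{cr}_\gamma(y)\,d\sigma(y).$$
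If $\gamma$ bounds a region $Z$ on its left, then
$$\Phi(\gamma)=\mu(Z)-\sigma(Z). \tag{3}$$
By (2), the set of $y$ whose geodesic meets a given curve of length $\lambda$ has area at most
$$C\sqrt\varepsilon\,(\lambda+\sqrt\varepsilon). \tag{4}$$

Let $\Delta_\ell$ be the supremum of $|\Phi(A)|$ over turning arcs $A$ of length at most $\ell$ whose circles miss the projected vertices. Put $\Delta=\Delta_{2\pi r}$. Since $|\operatorname{cr}_A|\le1$, we have $\Delta\le C\sqrt\varepsilon$.

The proof has three steps.

- Lemmas 3.2–3.4 identify the heading error of a path on $P$ with a flux, and estimate it.
- Lemmas 3.5 and 3.6 show that the error in optimal length is equivalent to $\Delta$, up to terms of order $\varepsilon$.
- Lemmas 3.7 and 3.8 show that the least possible order of $\Delta$ is $n^{-3/4}$.

### 3.1 The heading error on a polyhedron

**Lemma 3.2.** *Along an admissible path on $P$, with frame $R(s)$, there is a function $\beta(s)$ with the following properties. It vanishes at $0$, is additive under concatenation, and is continuous apart from finitely many jumps of size $O(\varepsilon)$. With $\Theta(s)=\int_0^su+\beta(s)$, the frame $M=Re^{-\Theta\Omega_1}$ is Lipschitz and*
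$$M'=M\big(e^{\Theta\Omega_1}\Omega_0e^{-\Theta\Omega_1}+O(\varepsilon)\big). \tag{5}$$
*Moreover, there is a constant $\ell_0>0$ such that, for $s\le\ell_0$,*
$$\beta(s)=\Phi(X|_{[0,s]})+O(\varepsilon),\qquad |\beta(s)|\le C\sqrt\varepsilon. \tag{6}$$

*Proof.* Whenever the path changes facet, let $\nu$ run along the short geodesic between the two facet normals. This gives a polygon on $S$, and $\nu$ is always a supporting normal at the current point $p$. The rotation about an edge used in unfolding is spherical parallel transport along the corresponding side of the polygon.

Let $\Gamma$ be the loop that goes from $X(0)$ to $\nu(0)$ by a short geodesic, follows the polygon to $\nu(s)$, goes to $X(s)$ by a short geodesic, and returns along $X$. Let $\beta(s)$ be the signed area swept by the geodesics from $X$ to $\nu$, oriented to have boundary $\Gamma$. Its jumps are areas of triangles of diameter $O(\sqrt\varepsilon)$.

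By Gauss–Bonnet, $\beta(s)$ is the holonomy angle of $\Gamma$. Thus $T(s)$ is obtained by transporting $T(0)$ along $X$ and then rotating through $\Theta(s)$. In other words, $M$ is a parallel frame along $X$. By (1) and (2),
$$X'=\frac{\mathbf t-(\mathbf t\cdot X)X}{|p|}=T+O(\varepsilon),$$
and (5) follows.

For a short path, $\Gamma$ lies in a small cap and $\beta(s)=\int\operatorname{wind}(\Gamma,y)\,d\sigma(y)$. Fix a generic $y$, with maximizing vertex $w$. For $0\le t\le1$, let $\gamma_t$ be the central projection of the curve $(1-t)p+t\nu$, and let $z_t$ be the projection of $(1-t)w+ty$.

We claim that $z_t\notin\gamma_t$. This is clear for $t=0,1$. For $0<t<1$, both points being projected lie on the boundary of the convex body $(1-t)\operatorname{conv}P+t\operatorname{conv}S$. If their projections agreed, the points would agree, and then
$$(1-t)|p-w|^2=t\,(p-w)\cdot(y-\nu)\le0 .$$
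This is impossible, since the path avoids $w$.

Define $\Gamma_t$ like $\Gamma$, with $\gamma_t$ in place of the polygon. The number $\operatorname{wind}(\Gamma_t,z_t)$ is zero at $t=0$. As $z_t$ moves along the geodesic from $v(y)$ to $y$, this number changes only when $z_t$ crosses $X$ or one of the two end geodesics. Each end geodesic is crossed at most once. Hence $\operatorname{wind}(\Gamma,y)-\operatorname{cr}_X(y)$ has absolute value at most $2$, and by (4) it vanishes outside a set of area $O(\varepsilon)$. This proves the first part of (6).

Now use the gnomonic chart centered at $X(0)$ with axes $T(0),N(0)$, in which geodesics are straight. Take $\ell_0$ small. As long as $|\beta|\le\ell_0$, equation (5) shows that $X$ is a graph of slope at most $1$. Then $|\operatorname{cr}_X|\le1$, and (4) gives $|\beta|\le C\sqrt\varepsilon<\ell_0/2$. Since the jumps are $O(\varepsilon)$, this bound persists on $[0,\ell_0]$. ∎

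A path on $S$ satisfies (5) with no error term and with $\tilde\Theta=\int\tilde u$. Suppose that a path on $P$ and a path on $S$ have the same initial frame and that $|\Theta-\tilde\Theta|\le\eta$ on $[0,s]$. Differentiating $M\tilde M^{-1}$ gives
$$|X(s)-\tilde X(s)|\le Cs(\eta+\varepsilon),\qquad |R(s)-\tilde R(s)|\le C(1+s)(\eta+\varepsilon). \tag{7}$$

In the next two lemmas $\sqrt\varepsilon\le\ell\le\ell_0$, and the constants do not depend on $\ell$. We decrease $\ell_0$ as needed.

**Lemma 3.3.** *There is a constant $C_1$ with the following property. Let $\varepsilon\le\eta\le1$, and let an admissible path on $P$ of length $s\le\ell$ satisfy $|\Theta(t)-Ut|\le\eta$ on $[0,s]$. Rotate its initial frame about $T(0)$ through an angle $\varphi\in[C_1\ell\eta,2C_1\ell\eta]$, in either direction. Let $A$ be the turning arc of length $s$ from the new frame, and suppose its circle misses the projected vertices. Then*
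$$\beta(s)\le\Phi(A)+C(\ell^2\eta+\varepsilon)\quad\text{if $A$ starts to the right of the path},$$
$$\beta(s)\ge\Phi(A)-C(\ell^2\eta+\varepsilon)\quad\text{if $A$ starts to the left of the path}.$$

*Proof.* By (7), the graph $X$ lies within $C\ell\eta$ of the turning circle that starts from $R(0)$. In the chart, the rotation displaces the nearby part of this circle vertically by an amount between $\varphi/2$ and $2\varphi$. For large $C_1$, therefore, $A$ stays on one side of $X$, at distance $O(\ell\eta)$.

Suppose $A$ is on the right, and let $Z$ be the region between the two graphs over their common interval. Then $\sigma(Z)\le C\ell^2\eta$. The vertical ends of $Z$ and the overhanging part of the longer graph have length $O(\ell\eta)$. Unless the geodesic of $y$ meets one of these pieces,
$$\operatorname{cr}_A(y)-\operatorname{cr}_X(y)=1_Z(v(y))-1_Z(y).$$
All four terms are bounded, and by (4) the exceptional $y$ have area $O(\ell^2\eta+\varepsilon)$. Integrate, and use $\mu(Z)\ge0$ and (6). The other case is symmetric. ∎

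Only finitely many angles $\varphi$ put a projected vertex on the circle.

**Lemma 3.4.** *For an admissible path on $P$ of length $s\le\ell$, and for either choice of sign,*
$$\sup_{[0,s]}|\beta|\le C(\Delta_\ell+\varepsilon)+\tfrac12\int_0^s(U\mp u).$$

*Proof.* By reflection it suffices to treat $m=\int_0^s(U-u)$. Put $b=\sup_{[0,s]}|\beta|$. Apply both parts of Lemma 3.3 to every initial piece of the path, with $\eta=m+b+\varepsilon$. This gives
$$b\le\Delta_\ell+C\ell^2(m+b)+C\varepsilon .$$
Choose $\ell_0$ so that $C\ell_0^2\le\frac13$. ∎

### 3.2 Equivalence of length error and discrepancy

**Lemma 3.5.** *Put $\delta=\Delta+\varepsilon$ and fix $L$. Every admissible path on $P$ of length at most $L$ stays within $C_L\delta$, in frames, of an admissible path on $S$ with the same length and initial frame. The converse holds for paths on $S$ starting at a frame $R(q)$. Consequently, for regular $\mathcal O$,*
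$$E_\tau(P,\mathcal O)\le C\tau\quad\text{for all sufficiently small }\tau\ge C'\delta,$$
*where $C'$ depends only on $r$.*

*Proof.* Split a path on $P$ into pieces of length at most $\ell_0$. Lemma 3.4, with both signs, gives
$$|\Theta(t)-\Theta(s)|\le U|t-s|+C_L\delta .$$
The function $s\mapsto\inf_t\big(\Theta(t)+U|s-t|\big)$ is therefore $U$-Lipschitz and within $C_L\delta$ of $\Theta$. Use its derivative as the control on $S$, and apply (7).

Conversely, let $\tilde\Theta$ come from a path on $S$. Build a path on $P$ in steps of length $\delta$. If $\Theta\le\tilde\Theta$ at the start of a step, use a constant control in $[U-\delta,U]$ that avoids the vertices. Otherwise use one in $[-U,-U+\delta]$.

By Lemma 3.4, one step changes $\Theta-\tilde\Theta$ by $O(\delta)$. Thus a maximal run of left steps begins with $\Theta-\tilde\Theta\ge-C\delta$, and $\Theta-\tilde\Theta\le C\delta$ throughout the run. Lemma 3.4 also shows that over a length $t$ of the run, $\Theta$ increases by at least $Ut-C_L\delta$, while $\tilde\Theta$ increases by at most $Ut$. Right steps are symmetric. Hence $|\Theta-\tilde\Theta|\le C_L\delta$, and (7) applies.

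Now let $L=\sup d$ and $\tau\ge C_L\delta$. Following an optimal spherical path gives $d_P^\tau(q,q')\le d(R(q),R(q'))$. In the other direction, suppose a path on $P$ of length $s\le L$ ends within $\tau$ of $R(q')$. Then a spherical path of length $s$ ends within $2\tau$ of $R(q')$. Since $d(I,\cdot)$ is $C^2$ near $\overline{\mathcal O}$, we get $s\ge d(R(q),R(q'))-C\tau$. ∎

The next lemma shows that the vehicle cannot compensate for the discrepancy by changing its route.

**Lemma 3.6.** *For every nonempty open $\mathcal O$ and every $\tau\ge0$,*
$$\Delta\le C\big(E_\tau(P,\mathcal O)+\varepsilon\big).$$

*Proof.* **Choice of a goal.** Let $\partial_0,\partial_1$ be the left-invariant derivatives along $\Omega_0,\Omega_1$. Choose $b_0\in\mathcal O\setminus\{I\}$ so that $F(a)=d(a,b_0)$ is $C^2$ near $I$. Dynamic programming gives
$$\partial_0F-U|\partial_1F|=-1 \tag{8}$$
there.

If $\partial_1F$ vanished on an open set, then $\partial_0F=-1$ on that set, and so $[\partial_1,[\partial_1,\partial_0]]F=0$. This contradicts $[\partial_1,[\partial_1,\partial_0]]=-\partial_0$. After moving $b_0$ slightly, we may thus assume $\partial_1F(I)\ne0$. After reflecting the whole problem if necessary, $\partial_1F(I)=-a_0<0$.

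Fix a small $\ell$; the constants below do not depend on it. We may assume that $\varepsilon$ is small in terms of $\ell$, since otherwise $\Delta\le C\sqrt\varepsilon$ suffices. Put $E=E_\tau(P,\mathcal O)$ and $\delta=\Delta_\ell+\varepsilon$. As $\Delta\le(1+2\pi/\ell)\Delta_\ell$, we may also assume $E\le\delta$.

Let $A$ be an arc in the definition of $\Delta_\ell$, of length $s$. Choose a frame $g$ within $\ell/2$ of its initial frame such that $gb_0=R(q')$ for some $q'$. Replace $F$ by its translate $d(\cdot,gb_0)$.

**Progress toward the goal.** Consider an admissible path on $P$ of length $s$ whose initial frame is within $\ell$ of $g$. Put $m=\int_0^s(U-u)$. By (5), the continuous frame $\bar R=Re^{-\beta\Omega_1}$ satisfies
$$\bar R'=\bar R\big(\Omega_0+u\Omega_1+O(|\beta|+\varepsilon)\big).$$
All frames involved are within $O(\ell)$ of $g$, where $\partial_1F=-a_0+O(\ell)$. Hence (8) gives
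$$\frac{d}{dt}F(\bar R)=-1+(a_0+O(\ell))(U-u)+O(|\beta|+\varepsilon).$$
Also $F(R(s))-F(\bar R(s))=-(a_0+O(\ell))\beta(s)$. Using Lemma 3.4, we obtain
$$W:=F(R(s))-F(R(0))+s=a_0\big(m-\beta(s)\big)+O\big(\ell(m+\delta)\big). \tag{9}$$

The function $d_P^\tau(\cdot,q')$ differs from $F\circ R$ by at most $E$ at both ends of the path. It decreases by at most $s$ along the path. Therefore $W\ge-2E$.

Put $e=E+\varepsilon+\ell\delta$. From every starting configuration under consideration there are two useful paths.

(a) Take a constant control in $[U-\varepsilon,U]$ that avoids the vertices. Then $m\le\varepsilon$, and (9) with $W\ge-2E$ gives $\beta(s)\le Ce$.

(b) Take the initial piece of length $s$ of a path whose length is within $\varepsilon$ of $d_P^\tau(\cdot,q')$. Such a piece exists because $F-E>\ell$. For it, $W\le2E+\varepsilon$. For small $\ell$, (9) then gives $\frac34m-\beta(s)\le Ce$. Thus $\beta(s)\ge-Ce$. Since $\beta(s)\le C\delta+m/2$, we also get $m\le C\delta$.

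**Comparison with $A$.** Both paths satisfy $|\Theta(t)-Ut|\le\eta:=C_2\delta$, with $C_2\ge1$ independent of the start. Start path (a) to the right of $A$ and path (b) to its left, at offsets allowed in Lemma 3.3. These starts are within $\ell$ of $g$, because $\delta\le C\sqrt\varepsilon$.

Lemma 3.3 gives $\Phi(A)\le Ce$ from (a), and $\Phi(A)\ge-Ce$ from (b). Taking the supremum over $A$,
$$\Delta_\ell\le C(E+\varepsilon)+C\ell\,\Delta_\ell .$$
Choosing $\ell$ with $C\ell\le\frac12$ finishes the proof. ∎

### 3.3 A lower bound for every polyhedron

**Lemma 3.7.** *If $P$ has at most $n$ vertices, then $\Delta\ge cn^{-3/4}$.*

*Proof.* Put $\zeta=\mu-\sigma$, and let $B_z$ be the turning cap centered at $z$. By (3), for almost all $z,z'$,
$$|\zeta(B_z)|\le\Delta,\qquad |\zeta(B_z\cap B_{z'})|\le2\Delta .$$
Since $\int_S z'\,1_{B_{z'}}(x)\,d\sigma(z')=\pi r^2x$, the second bound gives $\big|\int_{B_z}x\,d\zeta(x)\big|\le C\Delta$. Square this and the first bound, add, and integrate over $z$. With $K(x\cdot y)=\sigma(B_x\cap B_y)$, the result is
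$$\iint(1+x\cdot y)\,K(x\cdot y)\,d\zeta(x)\,d\zeta(y)\le C\Delta^2. \tag{10}$$

Let $\mathcal L_k$ be the Legendre polynomials. The Funk–Hecke formula gives the absolutely convergent expansion
$$4\pi K=\sum_{k\ge0}(2k+1)\lambda_k^2\mathcal L_k,\qquad \lambda_k=2\pi\int_{\cos\theta_0}^1\mathcal L_k(t)\,dt .$$
For $k\ge1$, Legendre's equation and Darboux's asymptotic formula [16, Theorem 8.21.8] give
$$\lambda_k=\frac{2\pi r^2\,\mathcal L_k'(\cos\theta_0)}{k(k+1)}=c_rk^{-3/2}\Big(\cos\big((k+\tfrac12)\theta_0-\tfrac{3\pi}4\big)+O(1/k)\Big),\qquad c_r>0 .$$
Consecutive phases differ by $\theta_0\in(0,\pi/2)$, so $\lambda_k^2+\lambda_{k+1}^2\ge ck^{-3}$ for large $k$. The consecutive orthogonal polynomials $\mathcal L_k'$ and $\mathcal L_{k+1}'$ have no common zero, so this holds for all $k\ge1$.

By the three-term recurrence, the coefficient of $\mathcal L_k$ in $4\pi(1+t)K(t)$, for $k\ge1$, is
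$$(2k+1)\lambda_k^2+k\lambda_{k-1}^2+(k+1)\lambda_{k+1}^2\ge ck^{-2}.$$
For $k\ge1$, put
$$I_k=\iint\mathcal L_k(x\cdot y)\,d\mu\,d\mu=\iint\mathcal L_k(x\cdot y)\,d\zeta\,d\zeta .$$
This is nonnegative by the addition theorem. Since $\zeta$ has total mass zero, (10) yields
$$\sum_{k\ge1}k^{-2}I_k\le C\Delta^2. \tag{11}$$

We finish with the Cassels–Montgomery argument [10]. Let $j=\lceil\sqrt{2n}\,\rceil$ and
$$Q=j^{-2}\Big(\sum_{k<j}(2k+1)\mathcal L_k\Big)^2 .$$
Then $Q\ge0$, $Q(1)=j^2$ and $\frac12\int_{-1}^1Q=1$. Hence $Q=\sum_{k\le2j}w_k(2k+1)\mathcal L_k$ with $w_0=1$ and $|w_k|\le1$. Keeping only the diagonal terms and using Cauchy–Schwarz on the atoms of $\mu$,
$$2(4\pi)^2\le j^2\frac{(4\pi)^2}{n}\le\iint Q(x\cdot y)\,d\mu\,d\mu\le(4\pi)^2+\sum_{k=1}^{2j}(2k+1)I_k .$$
The left side of (11) is therefore at least $cj^{-3}$. ∎

Lemmas 3.6 and 3.7 prove part 1 of Theorem 3.1.

### 3.4 Polyhedra that attain the bound

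A *lune* is an intersection of two hemispheres. Let $\mathcal F$ be the family of functions
$$f_{B,H}(y,z)=1_H(y)\big(1_B(z)-1_B(y)\big)$$
on $S\times S$, where $B$ is a turning cap and $H$ is a lune.

**Lemma 3.8.** *For small $h>0$ there is an inscribed polyhedron with at most $Ch^{-2}$ vertices, $\varepsilon\le h^2/2$ and $\Delta\le Ch^{3/2}$.*

*Proof.* **A random vertex set.** Take a Poisson process on $S\times[0,\infty)$ with intensity $\sigma\otimes dt$, regarding $t$ as an arrival time. From every open cap of angular radius $h$, select the earliest point. Let $V$ be the set of selected points. This is a spherical version of the winnowing rule of [17].

Every cap of radius $h$ containing a given point $x$ contains one of a fixed family of $O(1)$ caps of radius $h/2$ near $x$. A point arriving at $x$ at time $t$ is selected only if one of these caps is still empty, which has probability at most $Ce^{-ch^2t}$. Thus $\mathbb E|V|\le Ch^{-2}$.

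Every point of $S$ is within angular distance $h$ of $V$. So $P=\partial\operatorname{conv}V$ has $\varepsilon\le1-\cos h\le h^2/2$, and $v(y)$ is the point of $V$ nearest to $y$. Selection of a point depends only on the process within distance $2h$ of it. Hence $v(y)$ depends only on the process within $3h$ of $y$.

For uniformly distributed $y$, the law of $(y,v(y))$ is rotation invariant. It is therefore symmetric in its two entries, and $\mathbb E\Phi(A)=0$ for every turning arc $A$.

Put $D(f)=\int f(y,v(y))\,d\sigma(y)$. Suppose $A\subset\partial B$ is at most a half circle. Let $H$ be the lune that has a vertex at the center of $B$ and meets $\partial B$ in $A$. Then $\operatorname{cr}_A(y)=f_{B,H}(y,v(y))$, except within $O(h)$ of the endpoints of $A$. Hence $\Phi(A)=D(f_{B,H})+O(h^2)$. It suffices to find one outcome with
$$|V|\le Ch^{-2},\qquad \sup_{f\in\mathcal F}|D(f)-\mathbb ED(f)|\le Ch^{3/2}. \tag{12}$$

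**Fixing the outcome.** Partition $S$ into the Voronoi cells $S_i$ of a maximal $h$-separated set $\{x_i\}$. Color the cells with $O(1)$ colors so that cells of the same color are more than $10h$ apart. Let $S_i^+$ be the $3h$-neighborhood of $S_i$.

We fix the process on one color class at a time. Suppose the earlier classes have been fixed, and take expectations over the later ones. For each cell $S_i$ of the current class, let $\kappa_i$ be the expected image of $\sigma|_{S_i^+}$ under $y\mapsto(y,v(y))$. Let $n_i$ be the expected value of $|V\cap S_i^+|$.

The pair $(\kappa_i,n_i)$ is a function of the process on $S_i$ alone. The conditional expectations of $D(f)$ and $|V|$ equal $\sum_i\kappa_i(f)$ and $\sum_in_i$, plus terms independent of the current class.

By Lemma 5.1 in the Appendix, we can fix the current class so that the conditional expectation of every $D(f)$ changes by at most $Ch^{3/2}$, while that of $|V|$ increases by at most $1$. After $O(1)$ classes we obtain (12). ∎

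Take $h=Cn^{-1/2}$ with $C$ large. Lemmas 3.5 and 3.8 then prove part 2 of Theorem 3.1.

## 4 Results and Conclusions

Since $\Delta\le C\sqrt\varepsilon$, Lemma 3.5 gives $E_\tau=O(\sqrt\varepsilon)$ on regular sets, with $\tau=O(\sqrt\varepsilon)$, for every convex polyhedron near the sphere. In this sense the polyhedral picture of [2] is justified. Unconstrained distances have error only $O(\varepsilon)$, because central projection changes speeds by a factor $1+O(\varepsilon)$. The most familiar mesh shows that the square root cannot be improved.

**Corollary 4.1.** *Let $P$ be the inscribed polyhedron whose vertices have colatitude and longitude in $(\pi/k)\mathbb Z$, so that it has $n\asymp k^2$ vertices. Then $\varepsilon(P)=O(1/n)$. However, for every nonempty open $\mathcal O$, all large $k$ and all $\tau\ge0$,*
$$E_\tau(P,\mathcal O)\ge cn^{-1/2}.$$

*Proof.* The vertices have covering radius $O(1/k)$, so $\varepsilon=O(k^{-2})$.

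Consider the parallel of the grid whose colatitude is nearest to $\theta_0$. Each of its vertices is at distance at least $c/k$ from all other vertices, and so carries curvature at least $c/k^2$. The geodesic curvature of this parallel is $U+O(1/k)$. An arc of it of small fixed length $\ell$ therefore stays within $C\ell^2/k$ of a turning circle.

As in Lemma 3.3, enclose this arc in a region $Z$ between two turning arcs at distance $O(\ell^2/k)$. Then
$$2\Delta+C\varepsilon\ \ge\ \mu(Z)-\sigma(Z)\ \ge\ (c\ell-C\ell^3)/k .$$
For small $\ell$ and large $k$, this gives $\Delta\ge c/k$. Apply Lemma 3.6. ∎

Among polyhedra with $\varepsilon=O(1/n)$, the Dubins error on regular sets, with a tolerance of matching order, thus ranges from $n^{-3/4}$ to $n^{-1/2}$, and both ends occur. To reproduce both the sphere and its optimal lengths to accuracy $\eta$, on the order of $\eta^{-4/3}$ vertices are necessary and sufficient. The latitude–longitude grid needs order $\eta^{-2}$. These conclusions include the range $r\le\frac12$, where optimal spherical paths have at most three arcs.

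The lower bounds cover exact arrival, whereas the upper bounds are proved only with a tolerance. We have not treated nonconvex polyhedra, and the constants are not claimed to be uniform as $r\to0$ or $r\to1$.

## 5 Appendix

### 5.1 The selection lemma needed for Lemma 3.8

We use two known results.

**Packing lemma** ([18], in the form used in [13]). Suppose a family of sets cuts at most $Ck^e$ different subsets out of any $k$ points, where $e>1$. For any measure of mass at most $m$ and any $t>0$, there is a subfamily of at most $C'(1+m/t)^e$ sets that approximates every member to within $t$ in measure of symmetric difference. The statement for measures follows from the one for finite multisets by sampling.

A turning cap contains $x$ exactly when its center lies in $B_x$, and an arrangement of $k$ circles has $O(k^2)$ cells. So turning caps have $e=2$. The same holds for hemispheres, so lunes have $e=4$.

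**Partial coloring lemma** ([19, Theorem 4], with its approximation parameter sent to zero). Let $\chi_0\in[-1,1]^k$ and $a_j\in\mathbb R^k$. Suppose $c_j\ge0$ satisfy $\sum_je^{-c_j^2/16}\le k/16$. Then some $\chi\in[-1,1]^k$ has at least $k/2$ coordinates equal to $\pm1$ and satisfies $|\langle\chi-\chi_0,a_j\rangle|\le c_j\|a_j\|_2$ for all $j$. By compactness, countably many constraints are allowed.

**Lemma 5.1.** *Let $\{x_i\}\subset S$ be $h$-separated, with $h$ small. Let $(\kappa_i,n_i)$ be independent random pairs. Suppose that $n_i\ge0$ is integrable, and that $\kappa_i$ is a positive measure on $S\times S$ of nonrandom mass $O(h^2)$, carried by pairs of points within $O(h)$ of $x_i$. Then there is an outcome, outside any prescribed null set, with*
$$\sup_{f\in\mathcal F}\Big|\sum_i\big(\kappa_i(f)-\mathbb E\kappa_i(f)\big)\Big|\le Ch^{3/2},\qquad \sum_in_i\le1+\sum_i\mathbb En_i .$$

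*Proof.* **Sampling and halving.** Draw $m$ independent samples for each $i$, where $m$ is a large power of two. The sample averages of $\kappa_i(f)$ converge in probability to their means, uniformly over $\mathcal F$. To see this, draw one point from each sampled measure, apply the Vapnik–Chervonenkis uniform law of large numbers, and use Jensen's inequality. The averages of $n_i$ converge as well.

We may thus fix samples whose averages, summed over $i$, have errors at most $h^{3/2}$ and $1$ respectively. Almost surely, every combination of the samples avoids the prescribed null set.

We now halve $m$ repeatedly. For each $i$, split the samples into pairs. Index all these pairs by $p$, and write $\kappa_p^\pm$ for their two measures. Put
$$a_p(f)=\frac{\kappa_p^+(f)-\kappa_p^-(f)}{Ch^2},\qquad \rho_p=\frac{\kappa_p^++\kappa_p^-}{Ch^2},$$
with $C$ chosen so that each $\rho_p$ has mass at most $1$. We shall find signs $\chi_p=\pm1$ with
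$$\sup_{f\in\mathcal F}\Big|\sum_p\chi_pa_p(f)\Big|\le C\sqrt{m/h}. \tag{13}$$

Keep the sample indicated by $\chi_p$ from each pair. The sum of the averages of $\kappa_i(f)$ then changes by at most $Ch^{3/2}m^{-1/2}$. Replacing $\chi$ by $-\chi$ if necessary, the sum of the averages of $n_i$ does not increase. Summing over $m=2,4,8,\dots$ proves the lemma. It remains to prove (13).

**Covering numbers.** Only $O(1/h)$ of the points $x_i$ lie within $O(h)$ of a given turning circle. Hence, for fixed $B$, the functions $f_{B,H}$ vanish on the supports of all but $K=Cm/h$ of the measures $\rho_p$. Enlarge this constant so that the total number of pairs is at most $K^2$.

Restrict attention to any $k$ pairs and put $K_k=\min(K,k)$, so that $\sqrt k\le K_k\le k$. For the restricted vectors $a(f)\in\mathbb R^k$,
$$\|a(f)-a(f')\|_2^2\le2\sum_p\int|f-f'|\,d\rho_p .$$
Apply the packing lemma first to the caps, using the sum of the two marginals of $\sum_p\rho_p$. For each cap in the resulting net, apply it to the lunes, using only the at most $K_k$ relevant measures. The vectors $a(f)$ then have a net of radius $C\sqrt t$ and size at most
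$$C(1+k/t)^2(1+K_k/t)^4 . \tag{14}$$

Let $t_1=(kK_k^4)^{1/6}$, so that $t_1\le K_k$ and $t_1\le k^{5/6}$. At $t_0=bt_1$, with $b\ge1$, the bound (14) is at most $Ck(k^{-1/6}+b^{-1})^2$. Fix constants $b$ and $k_0$ so that this is at most $k/32$ whenever $k\ge k_0$. Then for each $j\ge0$ there is a net $\mathcal A_j$ of radius $C2^{-j}\sqrt{t_0}$ and size at most $4^{6j}k/32$.

**Choice of signs.** Apply the partial coloring lemma with the following constraints. Each member of $\mathcal A_0$ has threshold $0$. For $j\ge1$, the difference between each member of $\mathcal A_j$ and a nearest member of $\mathcal A_{j-1}$ has threshold $16\sqrt j$. The hypothesis holds because
$$\frac k{32}\Big(1+\sum_{j\ge1}4^{6j}e^{-16j}\Big)\le\frac k{16}.$$
Telescoping through the nets gives, for every $f$,
$$|\langle\chi-\chi_0,a(f)\rangle|\le C\sqrt{t_0}\sum_{j\ge1}\sqrt j\,2^{-j}\le C(kK^4)^{1/12}.$$

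Start from $\chi_0=0$, and repeat on the coordinates that are not yet $\pm1$. Their number $k$ begins at no more than $K^2$ and at least halves in each round. The errors therefore sum to $O(\sqrt K)$. When fewer than $k_0$ coordinates remain, round them arbitrarily, at a cost of at most $2k_0$. This proves (13). ∎
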